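# Distributions of Treatment Effects under Unrestricted Selection: Sharp Bounds for Binary Instruments and Worst-Case Limits for Many-Valued Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sharp bounds on the distribution of the effect of a binary treatment on a continuous outcome, when selection is unrestricted and an instrument takes $K$ values. For $K=2$ we obtain closed forms, both when the pair of potential outcomes is independent of the instrument and when its joint distribution is stochastically increasing in it. Under independence, the bounds are Lipschitz in the observed distribution for every $K$, but the best constant is $2^{2^{K+O(\log K)}}$. Over a sufficiently large fixed class of smooth densities, the worst-case sample size needed to estimate a bound within $1/6$ has the same order. Under stochastic monotonicity with $K\ge20$, no sample size suffices over that class. Both lower bounds use distributions that point identify the share of people who benefit. Stability returns if each group is compared only with the lowest group and that group is the target, or if the latent density is bounded away from zero.

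## 1 Introduction

This paper asks what an instrument can reveal about the distribution of treatment effects when there is no model of treatment choice. Lee (2021) bounds the conditional distribution of the effects of an endogenous treatment by inserting bounds on the two marginal distributions into the Makarov formulas. He points out that instruments could tighten such bounds. In particular, he discusses the stochastically monotone instrumental variable (SMIV) assumption of Mourifié, Henry and Méango (2020), which restricts the *joint* distribution of the potential outcomes. He leaves estimation and uniform inference under such assumptions open.

We begin with a binary instrument and derive sharp bounds in closed form under independence and under SMIV. The SMIV formula extends to any number of groups, provided that the only assumption is that each dominates the group of interest. It yields a finite-sample confidence band that shrinks to the sharp bounds at the root-$n$ rate, uniformly over effect sizes.

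Our main results concern an instrument with $K$ values. Under independence, the identified set is Lipschitz in the observed distribution, with a constant that depends only on $K$. We show that the best constant is doubly exponential in $K$, and so is the minimax sample size over sufficiently large smoothness classes. For example, with twenty instrument values there are two observed distributions at distance at most $2^{-1024}$ that both point identify the share who benefit. The share exceeds $7/8$ under one and is below $1/8$ under the other. The instability also affects the average treatment effect.

Under SMIV the situation is worse. Once $K\ge20$, distributions that identify very different shares can be arbitrarily close, even with fixed bounds on the derivatives of their densities. Thus the sharp bounds admit no uniformly consistent estimator over such classes.

These are worst-case results, and the distributions that prove them lie on the boundary of the model. We also give a positivity condition under which the bounds are stable for every $K$.

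The paper relates to three strands of work. The first bounds the distribution of treatment effects from the marginals (Makarov, 1982; Rüschendorf, 1982; Fan and Park, 2010; Firpo and Ridder, 2019). Fan and Wu (2010) and Kim (2014) allow for endogeneity but use a selection equation.

The second studies instruments without first-stage monotonicity. Balke and Pearl (1997) and Richardson and Robins (2014) treat binary outcomes. Kitagawa (2021) finds the identified set of the marginals with a binary instrument, and we use his density envelopes. Beresteanu, Molchanov and Molinari (2012), Russell (2021), and Song, Guo, Chan and Richardson (2024) characterize the joint distribution by linear inequalities. Gabriel, Sachs and Jensen (2024) derive symbolic bounds on the probability of benefit for ordinal outcomes. I am not aware of earlier results on how the stability of these sharp bounds depends on $K$, uniformly over outcome distributions.

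The third concerns the stability of linear programs. Voronin (2025) shows that the value of a general linear program with estimated coefficients cannot be estimated uniformly. Here the constraint operator is known, and only the right-hand side is estimated. Our upper bound is an error bound in the sense of Hoffman (1952). Its proof applies conformal decompositions (Rockafellar, 1969) twice, a device taken from the theory of Graver complexity (Santos and Sturmfels, 2003). Our lower bounds encode repeated doubling in the margins of a table, in the spirit of De Loera and Onn (2006). The new step is to fit exponentially many doublings into $K$ instrument values under independence, and arbitrarily many into a fixed number under SMIV.

Section 2 gives the model and the identification results. Section 3 constructs confidence bands, Section 4 develops the minimax theory, and Section 5 concludes. The construction behind the lower bounds and all proofs are in the appendices.

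For the cumulative function $G$ of a finite measure, we write $\bar G(t)=G(\infty)-G(t)$. For laws on $\mathbb R^2$, $\pi\preceq\pi'$ means that $\int g\,d\pi\le\int g\,d\pi'$ for every bounded Borel function $g$ that is nondecreasing in both coordinates.

## 2 Model and Identification

### 2.1 The Model

Let $D\in\{0,1\}$ be the treatment and $Y_1,Y_0$ the real-valued potential outcomes. Put $Y=DY_1+(1-D)Y_0$ and $\Delta=Y_1-Y_0$. The instrument $Z$ takes the values $1,\dots,K$, where $K\ge2$. Other covariates are held fixed. The observed outcome has densities
$$
\Pr(Y\in A,D=1\mid Z=z)=\int_Ap_z,\qquad \Pr(Y\in A,D=0\mid Z=z)=\int_Aq_z .
$$
Write $\mathbf P=(p_z,q_z)_{z\le K}$ and
$$
\|\mathbf P-\mathbf P'\|=\max_z\int\big(|p_z-p_z'|+|q_z-q_z'|\big).
$$

A *structure* specifies, for each $z$, a law of $(Y_1,Y_0,D)$ given $Z=z$ that reproduces $(p_z,q_z)$. Let $\pi_z$ be its law of $(Y_1,Y_0)$ given $Z=z$. We impose one of the following assumptions at a time.

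**Assumption 2.1 (independence).** $\pi_1=\dots=\pi_K$.

**Assumption 2.2 (SMIV).** $\pi_1\preceq\dots\preceq\pi_K$.

**Assumption 2.3 (reference group).** $\pi_1\preceq\pi_z$ for all $z$.

Each assumption implies the next, and the last two coincide when $K=2$. None restricts selection. Under the last two, $Z$ may be a covariate such as income.

Call $\mathbf P$ *compatible* if some structure for it satisfies the maintained assumption. The sharp bounds $L(\delta|z)$ and $U(\delta|z)$ are the infimum and supremum of
$$
F_{\Delta|Z}(\delta|z)=\Pr(\Delta\le\delta\mid Z=z)
$$
over those structures. Mixing structures gives every value strictly between the bounds. Under independence we omit $z$.

### 2.2 Identification in Closed Form

Fix $\delta$ and define the adjusted outcome $W=Y-\delta D$. Let
$$
P_z(t)=\int_{-\infty}^{t+\delta}p_z,\qquad Q_z(t)=\int_{-\infty}^{t}q_z,\qquad H_z=P_z+Q_z .
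$$
Thus $H_z$ is the distribution function of $W$ given $Z=z$. When $K=2$, define $P_*$ and $Q_*$ in the same way from $\max(p_1,p_2)$ and $\max(q_1,q_2)$.

**Theorem 2.1.** *Let $K=2$ and let $\mathbf P$ be compatible with Assumption 2.1. For $z\in\{1,2\}$, let $z'$ be the other value. Then*
$$
\begin{aligned}
L(\delta)&=\sum_{z=1}^2\sup_t\max\{P_*(t)-H_z(t),\ \bar Q_*(t)-\bar H_{z'}(t)\},\\
U(\delta)&=1-\sum_{z=1}^2\sup_t\max\{Q_*(t)-H_z(t),\ \bar P_*(t)-\bar H_{z'}(t)\}.
\end{aligned}
$$

The two summands are the contributions of compliers and defiers. With perfect compliance, the formulas reduce to the Makarov bounds.

**Theorem 2.2.** *Let $K\ge2$ and let $\mathbf P$ be compatible with Assumption 2.3. Then*
$$
\begin{aligned}
L(\delta|1)&=\max_{z\ge2}\sup_t\max\{P_z(t)-H_1(t),\ \bar Q_1(t)-\bar H_z(t)\},\\
U(\delta|1)&=1-\max_{z\ge2}\sup_t\max\{Q_z(t)-H_1(t),\ \bar P_1(t)-\bar H_z(t)\}.
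\end{aligned}
$$
*If $K=2$, these are the sharp SMIV bounds for both groups.*

Suppose that $K=2$, $p_2\ge p_1$ and $q_1\ge q_2$, as in the model of Imbens and Angrist (1994). Then the two theorems give the same lower bound. For such data, weakening independence to SMIV costs nothing on that side.

### 2.3 Identification with Many Instrument Values

Let $\Pi(\mathbf P)$ be the identified set for the law of $(Y_1,Y_0)$ under independence. Let $\Lambda_K$ be the infimum of the constants $\Lambda$ with the following property: for all compatible $\mathbf P,\mathbf P'$ and every $\pi\in\Pi(\mathbf P)$, some $\pi'\in\Pi(\mathbf P')$ satisfies
$$
\sup_A|\pi(A)-\pi'(A)|\le\Lambda\,\|\mathbf P-\mathbf P'\|.
$$
In particular, $L(\delta)$ and $U(\delta)$ are $\Lambda_K$-Lipschitz for every $\delta$.

**Theorem 2.3.** *There is an absolute constant $C$ such that $\log_2\Lambda_K\le C\,2^KK\log K$ for all $K\ge2$.*

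If, in addition, every person's treatment is nondecreasing in $z$, the constant can be taken to be $2K$. The next theorem shows that without such a restriction the double exponential is unavoidable.

For an integer $\rho\ge3$, put
$$
\epsilon_\rho=\frac{2^\rho+18}{4^\rho+18}.
$$
Then $\epsilon_3<1/3$, $\epsilon_4<1/8$ and $\epsilon_\rho\to0$. Call two compatible distributions $\mathbf P^+,\mathbf P^-$ *$\rho$-separated* if each point identifies $F_{\Delta|Z}(0|2)$, with a value of at most $\epsilon_\rho$ under $\mathbf P^+$ and at least $1-\epsilon_\rho$ under $\mathbf P^-$.

**Theorem 2.4.** *Let $\rho\ge3$.*

*(i) Under Assumption 2.1 with $K\ge2\rho+3$, there is a $\rho$-separated pair with*
$$
\|\mathbf P^+-\mathbf P^-\|\le2^{-2^{K-2\rho-2}}.
$$

*(ii) Under Assumption 2.2 with $K\ge4\rho+8$, there is for every $\eta>0$ a $\rho$-separated pair with $\|\mathbf P^+-\mathbf P^-\|\le\eta$.*

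*In both parts, all observed densities are infinitely differentiable and supported in $[0,1]$. Their derivatives of order $s$ are bounded by a constant that depends only on $s$ and $\rho$.*

Taking $\rho=3$ gives $\Lambda_K\ge\frac132^{2^{K-8}}$ for $K\ge9$. With Theorem 2.3, this yields
$$
\log_2\log_2\Lambda_K=K+O(\log K).
$$
The same holds for the best Lipschitz constant of the single bound $L(0)$.

The mechanism is as follows. There are $2^K$ compliance types, and each must have the same mass whether it is counted through treated or untreated outcomes. These accounting identities can be chained so that each link doubles a discrepancy left by the previous one. Under independence, the number of types limits the length of the chain. Under SMIV, the ordering of outcomes allows types to be reused indefinitely.

The construction uses instrument values at which everybody, or nobody, is treated. Under independence this feature is inessential, and the instability is not confined to joint features of the potential outcomes.

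**Corollary 2.5.** *Maintain Assumption 2.1.*

*(i) The pair in Theorem 2.4(i) can be chosen so that $\Pr(D=1\mid Z=z)=1/2$ for every $z$.*

*(ii) There is an absolute constant $c>0$ such that, for each $K\ge10$, two compatible distributions within distance $\eta_K=2^{-2^{K-9}}$ point identify both marginal distributions, which are supported in $[0,1]$, and have average treatment effects that differ by at least $c-\eta_K$.*

A standard mixing argument shows that this instability requires proximity to the boundary of the model.

**Proposition 2.1.** *Maintain any one of Assumptions 2.1–2.3, and let the densities of $\mathbf P$ and $\mathbf P'$ vanish outside $[0,1]$. Suppose that $\mathbf P$ has an admissible structure in which, for all $z$ and $d$, the measure $\Pr((Y_1,Y_0)\in\cdot\,,D=d\mid Z=z)$ is at least $\kappa>0$ times Lebesgue measure on $[0,1]^2$. If corresponding densities of $\mathbf P$ and $\mathbf P'$ differ by at most $\eta\le\kappa/6$ in supremum norm, then $\mathbf P'$ is compatible and its sharp bounds differ from those of $\mathbf P$ by at most $6\eta/\kappa$.*

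## 3 Estimation of Bounds and Confidence Bands

Let $(Y_i,D_i,Z_i)$, $i\le n$, be a random sample with $n_z$ observations at $Z=z$. Define $\hat L(\delta|1)$ and $\hat U(\delta|1)$ by inserting the empirical versions of $P_z$ and $Q_z$ into Theorem 2.2. For $\alpha\in(0,1)$, put
$$
e_n=\sqrt{\frac{\log(4K/\alpha)}{2\min_zn_z}} .
$$

**Theorem 3.1.** *Maintain Assumption 2.3, and condition on values of $Z_1,\dots,Z_n$ with $\min_zn_z\ge1$. With probability at least $1-\alpha$,*
$$
\sup_\delta|\hat L(\delta|1)-L(\delta|1)|\le4e_n,\qquad \sup_\delta|\hat U(\delta|1)-U(\delta|1)|\le4e_n .
$$

Hence $[\hat L-4e_n,\hat U+4e_n]$ covers the identified intervals for all $\delta$ at once. The band needs no smoothing or tuning sequence. For binary SMIV it shrinks to the sharp bounds. It remains valid under Assumptions 2.1 and 2.2 for every $K$, although its limit need not then be sharp.

## 4 Minimax Theory

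Let $Z$ be uniform on $\{1,\dots,K\}$, and fix an integer $s\ge1$ and $M>0$. Let $\mathcal P_K$ contain the compatible distributions whose densities vanish outside $[0,1]$ and have, on $[0,1]$, derivatives of orders $0,\dots,s$ bounded by $M$. Let $n_K^*$ be the smallest sample size for which some estimator satisfies
$$
\sup_{\mathbf P\in\mathcal P_K}\Pr\big(|\hat L-L(0|2)|>1/6\big)\le1/3 .
$$

**Theorem 4.1.** *For every $s\ge1$ there is $M_s$ such that the following hold for each fixed $M\ge M_s$.*

*(i) Under Assumption 2.1, $n_K^*\ge\frac232^{2^{K-8}}$ for $K\ge9$, and*
$$
\log_2\log_2n_K^*=K+O(\log K).
$$

*(ii) Under Assumption 2.2, $n_K^*=\infty$ for every $K\ge20$.*

*(iii) Suppose that a confidence interval for $F_{\Delta|Z}(0|2)$ has coverage at least $1-\alpha$ at every admissible structure with $\mathbf P\in\mathcal P_K$. At some $\mathbf P\in\mathcal P_K$ that point identifies this parameter, its length exceeds $1/3$ with probability at least $1-2\alpha-n\eta$. Here $\eta=2^{-2^{K-8}}$ under Assumption 2.1 with $K\ge9$, and $\eta$ is any positive number under Assumption 2.2 with $K\ge20$.*

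With sixteen instrument values, the bound in part (i) already exceeds $10^{76}$. Additional smoothness does not change either conclusion. Part (ii) also holds for a continuous scalar SMIV, with densities that have sufficiently large fixed derivative bounds in both $y$ and $z$ (Appendix B.9).

## 5 Conclusion

With a binary instrument and unrestricted selection, the sharp bounds on the distribution of treatment effects are nearly as simple as the Makarov bounds. With many instrument values, part of the identifying information is statistically inaccessible in the worst case. Recovering it takes a doubly exponential sample under independence, and no sample suffices under SMIV with at least twenty values. A uniform theory therefore has to restrict selection, keep away from the boundary of the model, or use fewer comparisons.

Two questions remain open here. We do not determine whether the sharp SMIV bounds are uniformly estimable for $3\le K\le19$. Nor do we close the gap of order $K\log K$ between our upper and lower bounds on $\log\Lambda_K$.

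## Appendix A: A Nearly Dependent Family of Squares

Fix $\rho\ge3$ and $J\ge1$, and put $N=2^\rho$. A *vertex* is a pair $\tau=(v;j)$ with $v\in\{0,1\}^{2\rho}$ and *address* $j(\tau)=j\in\{0,\dots,J\}$.

A *square* $\sigma$ is a set of four vertices obtained by letting two coordinates vary and fixing the rest. If the address varies, it takes two consecutive values. Let $j(\sigma)$ be the smallest address in $\sigma$. A *sign pattern* $c_\sigma$ is a function on vertices that equals $1$ on one diagonal of $\sigma$, $-1$ on the other, and $0$ elsewhere.

We construct a family of squares whose sign patterns are linearly independent but almost dependent.

**Level squares.** List $\{0,1\}^\rho$ as a cyclic Gray code $\gamma_0,\dots,\gamma_{N-1}$, so that cyclically consecutive words differ in one position. Take $\gamma_0=0$ and $\gamma_{N-1}=(1,0,\dots,0)$. With indices modulo $N$, let
$$
T_k=\{(v;0):(v_1+v_2,\dots,v_{2\rho-1}+v_{2\rho})\equiv\gamma_k \pmod 2\}.
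$$

If $\gamma_k$ and $\gamma_{k+1}$ differ in position $i$, then $T_k\cup T_{k+1}$ splits into $N/2$ squares with free coordinates $v_{2i-1},v_{2i}$. These are the squares of *level* $k$. Give each the sign pattern that is positive on $T_k$ and negative on $T_{k+1}$.

Every vertex at address $0$ lies in exactly two level squares, with opposite signs. Hence the $N^2/2$ patterns sum to zero.

**Stage squares.** For $b\in\{0,1\}^3$, let $[b,j]$ be the function equal to $1$ at $(1,b,0,\dots,0;j)$, to $-1$ at $(0,b,0,\dots,0;j)$, and to $0$ elsewhere. If $(b,j)$ and $(b',j')$ differ by one in a single coordinate, then $[b,j]-[b',j']$ is a sign pattern. We call its square the *wire* between them.

Put $o_0=100$. For $j\ge1$, define $b_j$, $o_j$ and a path from $100$ to $b_j$ as follows.

| | $b_j$ | $o_j$ | path |
|---|---|---|---|
| $j$ odd | $010$ | $110$ | $100,\ 101,\ 001,\ 011,\ 010$ |
| $j$ even | $001$ | $101$ | $100,\ 110,\ 010,\ 011,\ 001$ |

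The $j$th path contains $o_{j-1}$ and avoids both $000$ and $o_j$. *Stage* $j\in\{1,\dots,J\}$ consists of eight squares:

- two *links*, the wires from $(b,j-1)$ to $(b,j)$ for $b=000$ and $b=o_{j-1}$;
- the four wires along the $j$th path at address $j$;
- two *plates*, $\{(i,b,0,\dots,0;j):b\in\{000,100,b_j,o_j\}\}$ for $i=0,1$.

Let $h_j=[o_j,j]-[000,j]$, and write $x=o_{j-1}$. Then
$$
\begin{aligned}
h_{j-1}-\tfrac12h_j={}&\big([x,j-1]-[x,j]\big)-\big([000,j-1]-[000,j]\big)\\
&+\tfrac12\big([x,j]-[100,j]\big)+\tfrac12\big([x,j]-[b_j,j]\big)\\
&-\tfrac12\big([000,j]+[o_j,j]-[100,j]-[b_j,j]\big).
\end{aligned}
$$
The first line uses each link with coefficient $\pm1$. The second telescopes along the path and uses each of its wires with coefficient $\pm\frac12$. The third uses each plate with coefficient $\pm\frac12$. We can therefore choose sign patterns and weights $m_\sigma>0$ for stage $j$ such that
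$$
\sum_{\text{stage }j}m_\sigma c_\sigma=-2^{1-j}\big(h_{j-1}-\tfrac12h_j\big),\qquad\sum_{\text{stage }j}m_\sigma=5\cdot2^{1-j}.\tag{A.1}
$$

One square $\sigma^*$ of level $N-1$ has pattern $-h_0$. Let $\mathcal S$ consist of all stage squares and all level squares except $\sigma^*$. Give the level squares weight $m_\sigma=1$.

**Lemma A.1.** *The patterns $(c_\sigma)_{\sigma\in\mathcal S}$ are linearly independent, and $\sum_{\sigma\in\mathcal S}m_\sigma c_\sigma=2^{-J}h_J$.*

*Proof.* The level squares in $\mathcal S$ contribute $h_0$. By (A.1), the stages contribute $-h_0+2^{-J}h_J$. This proves the identity.

Suppose that $\sum x_\sigma c_\sigma=0$. Assume that the coefficients of all stages after $j$ vanish, which is vacuous for $j=J$. Each of the two vertices in the support of $[o_j,j]$ then lies in only one remaining square, a plate. So both plate coefficients vanish. The support of $[000,j]$ now meets only one remaining square, a link, whose coefficient vanishes too. Working inward from the ends of the path to $o_{j-1}$ eliminates the four wires and then the other link. By downward induction, all stage coefficients vanish.

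Set $x_{\sigma^*}=0$. The two level squares through any vertex at address $0$ must have equal coefficients. It remains to show that the level squares are connected through shared vertices.

From a vertex in $T_k$, one moves to $T_{k+1}$ within a level square by flipping either $v_{2i-1}$ or $v_{2i}$, for the appropriate $i$. Consider all full tours of the cycle from a given vertex in $T_0$. Every position $i$ occurs in the cycle, and changing one choice flips both $v_{2i-1}$ and $v_{2i}$ at the endpoint. The endpoints therefore fill $T_0$. Since every vertex can be moved into $T_0$, connectedness follows. ∎

Let $\Sigma=4\sum_\sigma m_\sigma$, so that $2N^2\le\Sigma\le2N^2+36$. Define two probability laws on pairs with $\tau\in\sigma\in\mathcal S$ by
$$
a^\pm(\sigma,\tau)=m_\sigma\big(1\pm c_\sigma(\tau)\big)/\Sigma .
$$
Let $w^\pm$ be their $\tau$-marginals. Their $\sigma$-marginals agree. Call a law of $(\sigma,\tau)$ *balanced* if, given $\sigma$, the vertex $\tau$ lies in $\sigma$ and each free coordinate takes its two values with probability $1/2$. Both $a^+$ and $a^-$ are balanced.

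**Lemma A.2.**

*(a) $\sum_\tau|w^+(\tau)-w^-(\tau)|\le2^{-J-4}$.*

*(b) With probability at least $1-\epsilon_\rho$, $\sigma$ has some level $k\le N-2$. On this event, $\tau\in T_k$ under $a^+$ and $\tau\in T_{k+1}$ under $a^-$.*

*(c) Fix a sign. A balanced law with the same $\sigma$-marginal as $a^\pm$ gives $j(\tau)$ the same distribution as $a^\pm$ does. If its $\tau$-marginal is $w^\pm$, it equals $a^\pm$.*

*Proof.* (a) By Lemma A.1, $w^+-w^-=2^{1-J}h_J/\Sigma$. Here $\|h_J\|_1=4$ and $\Sigma\ge128$.

(b) The event has probability $2N(N-1)/\Sigma\ge1-\epsilon_\rho$. The second claim follows from the choice of sign patterns.

(c) On each square, such a law differs from $a^\pm$ by a multiple $x_\sigma c_\sigma$. Each $c_\sigma$ sums to zero at every address, which proves the first claim. If the $\tau$-marginals agree, then $\sum x_\sigma c_\sigma=0$, and Lemma A.1 gives $x=0$. ∎

## Appendix B: Mathematical Proofs

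### B.1 Preliminaries

We use two classical results.

*Makarov (1982), Rüschendorf (1982).* Let two atomless measures of equal finite mass have cumulative functions $G_1,G_0$. Over their couplings, the infimum of the mass of $\{y_1\le y_0\}$ is $\sup_t\{G_1(t)-G_0(t)\}$. The same holds for $\{y_1<y_0\}$.

*Strassen (1965).* Let $\mu,\nu$ be laws on Polish spaces and $R$ a closed relation between these spaces. If $\mu(C)\le\nu(R(C))$ for all compact $C$, then some coupling is concentrated on $R$. In particular, $\pi\preceq\pi'$ if and only if there is a coordinatewise ordered coupling.

Under each assumption, we can therefore glue the laws in a structure into a single random vector $(Y_1^z,Y_0^z,D_z)_{z\le K}$. The pair $(Y_1^z,Y_0^z)$ is constant in $z$ under Assumption 2.1, nondecreasing under Assumption 2.2, and at least $(Y_1^1,Y_0^1)$ under Assumption 2.3. A person's *type* is the set $\{z:D_z=1\}$.

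### B.2 Proof of Theorem 2.1

Replace $Y_1$ by $Y_1-\delta$, so that $\delta=0$. Let $P_\wedge=P_1+P_2-P_*$ and $Q_\wedge=Q_1+Q_2-Q_*$.

Let $A$ be the cumulative function of $Y_1$ on always-takers, and $B$ that of $Y_0$ on never-takers. Their densities are at most $\min(p_1,p_2)$ and $\min(q_1,q_2)$, respectively. On the type treated only at $z'$, the cumulative functions of $Y_1$ and $Y_0$ are $P_{z'}-A$ and $Q_z-B$. With $V=A-B$, their masses agree exactly when
$$
V(\infty)=c:=P_1(\infty)+P_2(\infty)-1 .
$$
Conversely, any $A,B$ with these properties, and any couplings within types, define a structure. The unobserved outcome of an always-taker or never-taker can be chosen to make $\Delta>0$. Hence
$$
L=\inf_{A,B}\sum_z\sup_t\{P_{z'}(t)-Q_z(t)-V(t)\}.
$$

Every feasible $V$ satisfies $V\le V^*:=\min\{P_\wedge,\ c+\bar Q_\wedge\}$. Compatibility gives $-Q_\wedge(\infty)\le c\le P_\wedge(\infty)$. So the nondecreasing function $P_\wedge$ meets the nonincreasing function $c+\bar Q_\wedge$ at some $t^*\in[-\infty,\infty]$.

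Give $A$ the density $\min(p_1,p_2)$ below $t^*$ and zero above. Give $B$ the density $\min(q_1,q_2)$ above $t^*$ and zero below. This choice is feasible and has $V=V^*$. The formula for $L$ follows from
$$
P_{z'}-Q_z-P_\wedge=P_*-H_z,\qquad P_{z'}-Q_z-c-\bar Q_\wedge=\bar Q_*-\bar H_{z'} .
$$
The same infimum applies to $\Pr(\Delta<0)$, so exchanging the two treatments gives $U$. ∎

### B.3 Proof of Theorem 2.2

Again take $\delta=0$. Let $\theta$ be the claimed lower bound, and let $W_z=Y_{D_z}^z$.

*Validity.* If $D_z=1$ and $W_z\le t<W_1$, then $Y_1^1\le t$. This forces $D_1=0$ and $Y_0^1>t$. If instead $D_1=0$ and $W_z\le t<W_1$, then $Y_0^z>t$. This forces $D_z=1$ and $Y_1^1\le t$. The two events have probabilities at least $P_z(t)-H_1(t)$ and $\bar Q_1(t)-\bar H_z(t)$. Thus $\Pr(Y_1^1<Y_0^1)\ge\theta$.

*Sharpness.* Fix $\varepsilon>0$ and draw $(W_1,D_1)$ from its observed law. Temporarily allowing the value $-\infty$, define $(Y_1,Y_0)$ as follows.

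- If $D_1=1$, take $(W_1,-\infty)$.
- If $D_1=0$ and $Q_1(W_1)<Q_1(\infty)-\theta-\varepsilon$, take $\big(Q_1^{-1}(Q_1(W_1)+\varepsilon),\,W_1\big)$.
- Otherwise, take $(-\infty,W_1)$.

The first two cases have $Y_1>Y_0$, and the third has probability at most $\theta+\varepsilon$. For finite $r$,
$$
\Pr(D_1=0,\ Y_1\ge r)\le(\bar Q_1(r)-\theta)_+ .
$$
We claim that, for each $z\ge2$ and all $r,t\in[-\infty,\infty)$,
$$
\Pr(Y_1\ge r,\ Y_0\ge t)\le\bar P_z(r)+\bar Q_z(t).\tag{B.1}
$$

If $r$ and $t$ are finite, put $m=\max(r,t)$. Only the second case contributes, and there $Y_1\ge m$. So the left side is at most $(\bar Q_1(m)-\theta)_+\le\bar H_z(m)$, which is at most the right side.

If only $t$ is infinite, the right side is $1-P_z(r)$. The left side is at most $\max\{\bar P_1(r),\,1-H_1(r)-\theta\}$. Compatibility bounds the first term by $1-P_z(r)$, and the definition of $\theta$ bounds the second.

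If only $r$ is infinite, (B.1) reads $\bar Q_1(t)\le1-Q_z(t)$, which follows from compatibility. If both are infinite, both sides equal one.

Apply Strassen's theorem to the closed relation $\{((y_1,y_0),(w,d)):w\ge y_d\}$. For a compact set, its hypothesis follows from (B.1) at the coordinatewise minima of that set. After gluing, we obtain pairs $(W_z,D_z)$ with the observed laws and $W_z\ge Y_{D_z}$.

Replace $-\infty$ by $\min_{z\le K}W_z-1$. For group $z$, raise the coordinate $Y_{D_z}$ to $W_z$ and keep the other coordinate. This structure satisfies Assumption 2.3 and has $F_{\Delta|Z}(0|1)\le\theta+\varepsilon$.

Exchanging the treatments gives $U$. Finally, the map $(Y_1,Y_0,D)\mapsto(-Y_0,-Y_1,1-D)$ preserves $\Delta$ and reverses the order of the groups. For $K=2$ it exchanges the two terms in each formula, which proves the last claim. ∎

### B.4 Proof of Theorem 2.3

**Lemma B.1.** *Let $\mathsf A$ be an integer matrix with $m$ rows and entries of absolute value at most $b\ge1$, and put $R=(mb)^m$. Every vector $x$ can be written as $x=e+\sum_c\lambda_cc$, where:*

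- *$c$ ranges over the nonzero integer vectors in $\ker\mathsf A$ with $\|c\|_\infty\le R$, and $\lambda_c\ge0$;*
- *$e$ and all the terms $\lambda_cc$ lie in one closed orthant;*
- *$\|e\|_1\le(m+1)R\,\|\mathsf Ax\|_1$.*

*The decomposition can be chosen measurably in $x$.*

*Proof.* Intersect $\ker[\mathsf A,-I]$ with a closed orthant containing $(x,\mathsf Ax)$. The extreme rays of this cone are spanned by kernel vectors $(c,g)$ of minimal support. These have at most $m+1$ nonzero entries. By Cramer's rule, they can be scaled to integer vectors with entries of absolute value at most $R$.

Write $(x,\mathsf Ax)=\sum\lambda\,(c,g)$ with $\lambda\ge0$, and let $e$ be the sum of $\lambda c$ over the terms with $g\ne0$. For those terms, $\|c\|_1\le(m+1)R\|g\|_1$. Since no cancellation occurs within an orthant, $\sum\lambda\|g\|_1=\|\mathsf Ax\|_1$. Fixing a triangulation of each of the finitely many cones gives measurability. ∎

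*Step 1: a linear description.* In a structure for $\mathbf P$, let $a_S$ be the density of $Y_1$ on type $S\ne\emptyset$. Let $b_S$ be the density of $Y_0$ on type $S\ne\{1,\dots,K\}$. Stack these into a vector $x(y)\ge0$. Then
$$
\sum_{S\ni z}a_S=p_z,\qquad\sum_{S\not\ni z}b_S=q_z,\qquad\int a_S=\int b_S\quad(S\ne\emptyset,\{1,\dots,K\}).
$$
Write these conditions as $\mathsf Ax(y)=(p_z(y),q_z(y))_z$ and $\mathsf B\int x=0$. The matrix $\mathsf A$ is binary with $2K$ rows. The matrix $\mathsf B$ has $2^K-2$ rows, and each of its columns has at most one nonzero entry, equal to $\pm1$.

Let $x$ come from a structure for $\mathbf P$ with joint law $\pi$, and let $x'$ come from any structure for $\mathbf P'$.

*Step 2: a nearby solution.* Apply Lemma B.1 at each $y$, with $R_1=(2K)^{2K}$:
$$
x'(y)-x(y)=e(y)+\sum_c\lambda_c(y)c,\qquad\int\|e\|_1\le\eta_1:=(2K+1)KR_1\|\mathbf P-\mathbf P'\| .
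$$
The numbers $\ell_c=\int\lambda_c$ are finite, because $\|\lambda_cc\|_1\le\|x'-x\|_1$. Let $\mathsf C$ be the matrix with columns $\mathsf Bc$. Its entries are integers of absolute value at most $2R_1$, and $\mathsf C\ell=-\mathsf B\int e$ has norm at most $\eta_1$.

Apply Lemma B.1 again, now to $\mathsf C$ and $\ell$. This gives $0\le\tilde\ell\le\ell$ with
$$
\mathsf C\tilde\ell=\mathsf C\ell,\qquad\|\tilde\ell\|_1\le2^KR_2\eta_1,\qquad R_2=(2^{K+1}R_1)^{2^K}.
$$
With the convention $0/0=0$, define
$$
x''=x+e+\sum_c(\tilde\ell_c/\ell_c)\lambda_cc .
$$
By the orthant property, $x''$ lies coordinatewise between $x$ and $x'$, so it is nonnegative. Also $\mathsf Ax''=\mathsf Ax'$ and $\mathsf B\int x''=0$. Finally,
$$
\int\|x''-x\|_1\le\big(1+2^{2K+1}R_1R_2\big)\eta_1 .\tag{B.2}
$$

*Step 3: a nearby joint law.* Within each nonconstant type $S$, multiply the joint measure of the potential outcomes by
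$$
\min\{1,a''_S(y_1)/a_S(y_1)\}\,\min\{1,b''_S(y_0)/b_S(y_0)\}.
$$
The resulting marginals are dominated by $a_S''$ and $b_S''$. The two deficits have equal mass, so we can add a coupling of them. For the two constant types, use only the factor for the observed outcome and fill the deficit with an arbitrary value of the other outcome.

This produces a structure for $\mathbf P'$. The total mass removed from the original structure is at most the left side of (B.2). The theorem follows because $\log_2R_2=O(2^KK\log K)$.

If treatment is nondecreasing in $z$, each component of $x$ is an observed density or a difference of two adjacent ones. Then $\int\|x'-x\|_1\le2K\|\mathbf P-\mathbf P'\|$, and Step 3 with $x''=x'$ gives the constant $2K$. ∎

### B.5 Proof of Theorem 2.4

**Turning labels into outcomes.** Divide $[0,1)$ into consecutive blocks of lengths $1/((j+1)(j+2))$, $j\ge0$. Split each block into $C_\rho$ equal intervals, where $C_\rho$ is large enough for the assignments below and does not depend on $J$.

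Assign distinct intervals $I_\sigma$ to the squares and $I_\tau$ to the vertices, in blocks $j(\sigma)$ and $j(\tau)$. To *draw from* an interval means to use a rescaled copy of one fixed symmetric $C^\infty$ density supported in its interior.

By (A.1), the labels in block $j$ have probability $O(2^{-j})$. Hence the $s$th derivative of every observed density below is at most a constant times $\sup_j2^{-j}(j+2)^{2s+2}$. The constant depends only on $s$ and $\rho$, which proves the smoothness claim.

**Part (i): construction.** Take $J+1=2^{K-2\rho-2}$. Encode the addresses by a Gray code with $K-2\rho-2$ bits. Each vertex then has a distinct word in $\{0,1\}^{K-2}$, and each square becomes a two-dimensional face of that cube.

In block $0$, order the intervals so that
$$
T_0<\text{level }0<T_1<\text{level }1<\dots<\text{level }(N-2)<T_{N-1}.\tag{B.3}
$$
Draw $(\sigma,\tau)$ from $a^\pm$, then $Y_1$ from $I_\sigma$ and $Y_0$ from $I_\tau$. Set $D_1=0$ and $D_2=1$, and let $(D_3,\dots,D_K)$ be the word of $\tau$. This defines $\mathbf P^\pm$.

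The treated densities agree, because both laws are balanced and have the same $\sigma$-marginal. The untreated densities depend only on $w^\pm$. By Lemma A.2(a), $\|\mathbf P^+-\mathbf P^-\|\le2^{-J-4}$. By Lemma A.2(b) and (B.3), the two structures have $F_\Delta(0)\le\epsilon_\rho$ and $F_\Delta(0)\ge1-\epsilon_\rho$.

**Part (i): point identification.** Consider any structure for $\mathbf P^\pm$ that satisfies Assumption 2.1. The values $z=1,2$ identify both marginals. So $Y_1$ and $Y_0$ determine labels $\sigma$ and $\tau$ with the same marginal laws as under $a^\pm$.

For each $z$, the observed probability of $\{Y_0\in I_\tau,D_z=0\}$ is either zero or all of $\Pr(Y_0\in I_\tau)$. Hence $(D_3,\dots,D_K)$ is almost surely the word of $\tau$.

The treated data identify $\Pr(D_z=1\mid\sigma)$. It is $0$ or $1$ for the fixed bits of $\sigma$, and $1/2$ for its two free bits. Thus the law of $(\sigma,\tau)$ is balanced, and it equals $a^\pm$ by Lemma A.2(c). Since all intervals are disjoint, this law determines $F_\Delta(0)$.

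**Part (ii): construction.** Let $J$ be arbitrary, and first take $K=4\rho+8$. For $\tau=(v;j)$, put
$$
\omega(\tau)=(v,\ j\bmod2)\in\{0,1\}^{2\rho+1}.
$$
This map sends each square bijectively onto a two-dimensional face.

Within each block, place all the intervals $I_\sigma$ before all the $I_\tau$. Then
$$
I_\sigma\text{ lies to the left of }I_\tau\iff j(\sigma)\le j(\tau).\tag{B.4}
$$
Assign a further interval $I'_\omega$ in block $0$ to each word $\omega$. Arrange that (B.3) holds when $T_k$ stands for the intervals $I'_{\omega(\tau)}$, $\tau\in T_k$.

Draw $(\sigma,\tau)$ from $a^\pm$, and put $\omega=\omega(\tau)$. Draw $Y'$ from $I_\sigma$, $Y''$ from $I_\tau$, and $Y_0$ from $I'_\omega$. Set
$$
(D_1,\dots,D_K)=(0,\,1,\omega,1,\ \ 1,\omega,1,\,0).
$$
Let $Y_0^z=Y_0$ for all $z$. Let $Y_1^z=Y'$ for $z\le K/2$ and $Y_1^z=Y''$ afterwards. By (B.4), $Y'<Y''$, so Assumption 2.2 holds.

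For $z\le K/2$, the treated densities agree under the two signs. All other densities depend only on $w^\pm$. Hence $\|\mathbf P^+-\mathbf P^-\|\le2^{-J-4}$, which is at most $\eta$ for large $J$. The values of $F_{\Delta|Z}(0|2)$ are as in part (i).

**Part (ii): point identification.** Take any SMIV structure for $\mathbf P^\pm$, represented as a nondecreasing process. Two ordered random variables with the same law are almost surely equal. The instrument values at which nobody or everybody is treated therefore force the following:

- $Y_0^z$ is constant in $z$;
- $Y_1^z$ equals one variable $Y'$ for $2\le z\le K/2$;
- $Y_1^z$ equals one variable $Y''\ge Y'$ for $K/2<z<K$.

These three variables have the same laws as in the construction. Let $\omega$, $\sigma$ and $\tau''$ be their labels.

As in part (i), the untreated data show that both variable strings in $(D_z)$ equal $\omega$. The treated data in the second half give $\omega(\tau'')=\omega$. The treated data in the first half show that $\omega=\omega(\tau')$ for a unique $\tau'\in\sigma$, and that the law of $(\sigma,\tau')$ is balanced.

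Since $Y'\le Y''$, (B.4) gives
$$
j(\tau')\le j(\sigma)+1\le j(\tau'')+1 .
$$
The addresses of $\tau'$ and $\tau''$ have the same parity, so $j(\tau')\le j(\tau'')$. By Lemma A.2(c) they also have the same law. They are therefore equal almost surely, and $\tau'=\tau''$.

Thus $\tau'$ has law $w^\pm$, and $(\sigma,\tau')$ has law $a^\pm$ by Lemma A.2(c). This identifies the law of $(\sigma,\omega)$, and hence $F_{\Delta|Z}(0|2)$.

For larger $K$, repeat the last instrument value. ∎

### B.6 Proof of Corollary 2.5

(i) Mix two copies of the population in Theorem 2.4(i) with equal weights. Rescale the outcomes of the first to $[0,\frac12]$ and those of the second to $[\frac12,1]$. In the second copy, replace every $D_z$ by $1-D_z$. All propensity scores are then $1/2$.

In any admissible structure, the data at $z=1,2$ account for the whole of each marginal distribution. They imply that, almost surely,
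$$
\{Y_1<\tfrac12\}=\{D_2=1\}=\{Y_0<\tfrac12\}.
$$
So the structure splits into two subpopulations, each reproducing the data of one copy. The identification argument applies to each, with complemented bits in the second.

(ii) Start from Theorem 2.4(i) with $\rho=3$ and $K-1$ instrument values. Fix $\tau^\circ\in T_1$. It lies in exactly two squares of $\mathcal S$, namely $\sigma^+$ of level $1$ and $\sigma^-$ of level $0$. Under $a^\pm$ it has mass $\mu=2/\Sigma$, all of it paired with $\sigma^\pm$.

Add a group of mass $\mu$, and normalize. This group draws $Y_0$ from a new interval in block $0$ and $Y_1$ from $I_{\sigma^\mp}$. It is untreated at the first $K-1$ instrument values. At $z=K$, treat exactly this group and the people with $\tau=\tau^\circ$. The treated density at $z=K$ is the same under both signs, so the distance remains at most $\eta_K$.

In any admissible structure, $z=1$ identifies the law of $Y_0$. People whose $Y_0$ lies in the new interval are untreated for all $z<K$. The remaining people reproduce the old data, which identify their law of $Y_1$ and their law of labels.

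At $z=K$, the people with label $\tau^\circ$ exhaust the treated mass in $I_{\sigma^\pm}$. The new group must therefore have the observed density on $I_{\sigma^\mp}$. This identifies the law of $Y_1$.

The two values of $\mathbb E[Y_1]$ differ by $\mu/(1+\mu)$ times the distance between the centers of $I_{\sigma^+}$ and $I_{\sigma^-}$. This is at least an absolute constant $c>0$. The two values of $\mathbb E[Y_0]$ differ by at most $\eta_K$. ∎

### B.7 Proof of Proposition 2.1

Put $e_z=p'_z-p_z$ and $f_z=q'_z-q_z$, so that $\int f_z=-\int e_z$. On $[0,1]^2$, let
$$
g_z(y_1,y_0)=e_z(y_1)-f_z(y_0)-\textstyle\int e_z .
$$
Then $|g_z|\le3\eta$. Adding the density $g_z$ to the treated measure and subtracting it from the untreated measure changes the data from $\mathbf P$ to $\mathbf P'$. It leaves $\pi_z$ unchanged.

Take any admissible structure for $\mathbf P$ and mix it with the one in the hypothesis, giving the latter weight $3\eta/\kappa$. The transfer then preserves nonnegativity. It yields an admissible structure for $\mathbf P'$ whose event probabilities for $(Y_1,Y_0)$ are within $3\eta/\kappa$ of the original ones.

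Applying the transfer to the structure in the hypothesis shows that $\mathbf P'$ satisfies the hypothesis with $\kappa/2$. Reversing the roles of $\mathbf P$ and $\mathbf P'$ completes the proof. ∎

### B.8 Proof of Theorem 3.1

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $m$ observations has uniform error above $e$ with probability at most $2\exp(-2me^2)$. It applies to $\Pr(Y\le\cdot\,,D=d\mid Z=z)$ after the outcomes in the other treatment arm are set to $+\infty$.

By a union bound, all $2K$ of these functions have error at most $e_n$ with probability at least $1-\alpha$. Each expression in Theorem 2.2 is a constant plus a signed sum of at most four of their values. ∎

### B.9 Proof of Theorem 4.1

*Lower bounds.* Take $\rho=3$ in Theorem 2.4, and let $M_s$ bound the derivatives of orders up to $s$ of all the resulting densities. The two identified values differ by more than $1/3$. If $\|\mathbf P^+-\mathbf P^-\|\le\eta$, the laws of the two samples are at total variation distance at most $n\eta/2$.

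The events that an estimator is within $1/6$ of the two values are disjoint. If each has probability at least $2/3$ under its own distribution, then $n\eta/2\ge1/3$. This proves the lower bound in (i). Letting $\eta\to0$ proves (ii).

For (iii), under $\mathbf P^+$ the interval contains the first value with probability at least $1-\alpha$. It contains the second with probability at least $1-\alpha-n\eta/2$. The claim follows by intersecting these events.

*Upper bound.* Form a histogram of $(Y,D,Z)$ with $m=\lceil n^{1/3}\rceil$ equal outcome bins, and multiply it by $K$ to obtain $\hat{\mathbf P}$. The densities are $M$-Lipschitz, and there are $2Km$ cells. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|\hat{\mathbf P}-\mathbf P\|\le\frac{2KM}{m}+K\sqrt{\frac{2Km}{n}}\le C_MK^{3/2}n^{-1/3}.
$$

Choose $\tilde{\mathbf P}\in\mathcal P_K$ that minimizes the distance to $\hat{\mathbf P}$ up to $1/n$. This choice is measurable, since the histogram takes finitely many values. Then $\|\tilde{\mathbf P}-\mathbf P\|\le2\|\hat{\mathbf P}-\mathbf P\|+1/n$.

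The sharp bounds at $\tilde{\mathbf P}$ therefore have expected error at most $C'_M\Lambda_KK^{3/2}n^{-1/3}$, uniformly in $\delta$. Markov's inequality gives $n_K^*\le C''_M\Lambda_K^3K^{9/2}$, and Theorem 2.3 completes the proof of (i).

*A continuous SMIV.* Let $Z$ be uniform on $[0,1]$, and choose twenty disjoint closed intervals of positive length, with the first starting at $0$ and the last ending at $1$. On the $k$th interval, use the $k$th conditional law from Theorem 2.4(ii) with $\rho=3$. Between consecutive intervals, mix the two adjacent laws with a fixed increasing $C^\infty$ weight that is flat at its endpoints.

Stochastic monotonicity and the bound on the distance are preserved. The derivatives in $(y,z)$ are bounded independently of $J$. Restricting any admissible structure to one value of $z$ from each interval shows that $F_{\Delta|Z}(0|z)$ is still point identified on the second interval. The two-point argument above then applies unchanged. ∎
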